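\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\renewcommand{\qedsymbol}{\rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Honest Percentile Intervals after Arbitrary Model Selection\\ by Pooling with the Full Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\citet{Li19} measure the uncertainty of a model selector by rerunning it on bootstrap samples. \citet{LPK19} showed that the minimal coverage probability of the resulting model confidence bounds tends to zero if the selector and its bootstrap version are consistent. They left open what happens for conservative selectors, and when the number of parameters grows. Behind both questions lies a more basic one. The distribution of a post-model-selection estimator typically cannot be estimated uniformly well \citep{LP06,LP08}. Can resampling such an estimator nevertheless give \emph{honest} confidence statements, that is, statements whose minimal coverage probability is at least the nominal level?

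We show that it can. Mix the resampling distribution of the estimator, with equal weights, with the usual normal approximation for the full-model estimator, and report the equal-tailed percentile interval of the mixture. This interval is honest at every level and for \emph{every} estimator, however biased or unstable. For the parametric bootstrap in the Gaussian linear model with known variance this holds in finite samples (Proposition~\ref{p1}). Our main result, Proposition~\ref{p2}, shows that it holds asymptotically for half-sampling of independent observations in any dimension, provided only that the full-model estimator, or some other benchmark, is asymptotically linear. The weight $1/2$ cannot be lowered. In the Gaussian model of fixed dimension, a consistent selector makes the interval asymptotically shorter on average than the full-model interval at each fixed parameter for which knowing the true model reduces the asymptotic variance (Proposition~\ref{p3}). Finally, for fixed dimension and a bootstrap centered at the full-model fit, we answer the question about conservative selectors: with minimum AIC the unmodified bounds of \citet{Li19} are asymptotically honest once the confidence level exceeds a design-dependent threshold (Proposition~\ref{p4}).

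Except in Proposition~\ref{p2} and its discussion, the model is $Y=X\theta+\epsilon$ with $\epsilon\sim\cN(0,\sigma^2I_n)$ and a nonstochastic $n\times p$ matrix $X$ of rank $p$. The least squares estimator and the unbiased variance estimator from the full model are $\hat\theta$ and $\hat\sigma^2$, and $m^*(\theta)=\{j:\theta_j\neq0\}$. We write $N$ and $N'$ for independent standard normal variables, $\Phi$ and $\phi$ for their distribution function and density, and $z_u=\Phi^{-1}(1-u)$. The symbols $P^*$ and $E^*$ refer to resampling given the data. Throughout, $0<\alpha<1$, and all procedures are measurable and may be randomized.

For a distribution $\Pi$ on $\R$ define the percentile interval
\[
I_\alpha(\Pi)=\{x:\ \Pi((-\infty,x])>\alpha/2\ \text{ and }\ \Pi([x,\infty))>\alpha/2\}.
\]
Let $\tau$ be a real parameter. Let $\hat\Pi$ be a benchmark distribution, typically $\cN(\hat\tau,s^2)$ for the full-model estimator $\hat\tau$ and its standard error $s$. Let $\tilde\Pi$ be the resampling distribution of a second estimator $\tilde\tau$. For $0\le\lambda\le1$ put
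\[
\Pi_\lambda=\lambda\hat\Pi+(1-\lambda)\tilde\Pi,\qquad
\alpha(\lambda)=\begin{cases}\min\{1,\alpha/(2\lambda)\}&\text{if }\lambda<1/2,\\ \alpha&\text{if }\lambda\ge1/2,\end{cases}
\]
with $\alpha(0)=1$. Two simple facts will be used repeatedly. The first is
\begin{equation}\label{miss}
\tau\notin I_\alpha(\Pi)\quad\Longrightarrow\quad|2\Pi([\tau,\infty))-1|\ge1-\alpha .
\end{equation}
The second follows from $\Pi_\lambda\ge2\lambda\Pi_{1/2}$ for $\lambda<1/2$:
\begin{equation}\label{small}
I_\alpha(\Pi_\lambda)\supseteq I_{\alpha/(2\lambda)}(\Pi_{1/2})\qquad\text{if }\alpha/2<\lambda<1/2 .
\end{equation}

The error bound $2\alpha$ for $I_\alpha(\Pi_{1/2})$ is obvious, since this interval contains $I_{2\alpha}(\hat\Pi)$. This is the familiar factor of two for averaged $p$-values, which cannot be removed under arbitrary dependence \citep{Ru82,Me94}. Our point is that resampling removes it. The closest earlier result we know of is Theorem~6 of \citet{Ho22}, which builds on \citet{Pr63} and states that
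\begin{equation}\label{hoff}
|\Phi(N)+\Phi(N+b)-1|\ \text{ is uniformly distributed on $(0,1)$ for every }b\in\R .
\end{equation}
[The left-hand side is the distribution function of $|N+b/2|$ evaluated at $|N+b/2|$.] There, and in the regression intervals of \citet{HY19}, the shift $b$ is built from information independent of the test statistic. Here $\tilde\tau$ may depend on that statistic in any way. Other approaches need more knowledge of the estimator, or change the target. The size corrections of \citet{AG09} and \citet{Mc17} use the family of its limit distributions. \citet{KL24} restrict its mean squared error. The intervals of \citet{Be13} and \citet{BPS20} allow any selector, but cover a parameter that depends on the selected model. Tail areas from several models are also mixed by \citet{TF12}, with data-dependent weights and without a coverage guarantee.

We begin with the Gaussian case, where the mechanism is easiest to see.

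\begin{proposition}\label{p1}
(a) Let $a:\R\to[0,1]$ and $G(t)=E\,a(t+N')$. Then
\[
P(|\Phi(N)+G(N)-1|\ge1-\alpha)\le\alpha .
\]

(b) Suppose $\sigma$ is known. For $x_0\ne0$ let $\tau=x_0'\theta$, $\hat\tau=x_0'\hat\theta$, $s^2=\sigma^2x_0'(X'X)^{-1}x_0$, and $\hat\Pi=\cN(\hat\tau,s^2)$. Let $\tilde\tau$ be any estimator, and let $\tilde\Pi$ be the distribution of $\tilde\tau(Y^*)$ under $Y^*\sim\cN(X\hat\theta,\sigma^2I_n)$. Then, for all $n\ge p$, all $X$, and all $\theta$,
\[
P(\tau\notin I_\alpha(\Pi_\lambda))\le\alpha(\lambda).
\]

(c) If $n>p$ and $\hat\sigma$ replaces $\sigma$ in $\hat\Pi$ and $\tilde\Pi$, the same holds with $\{2/(n-p)\}^{1/2}$ added to the bound.
\end{proposition}

\begin{proof}
(a) It suffices to treat the event with strict inequality, because that result can be applied to levels decreasing to $\alpha$. This event is $\{N\in A\cup A'\}$, where
\[
A=\{t:\Phi(t)+G(t)<\alpha\},\qquad A'=\{t:\Phi(-t)+1-G(t)<\alpha\}.
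\]
For $0<u<\alpha$ define $l=l(u)$ and $r=r(u)$ by $\Phi(l)=u$ and $\Phi(-r)=\alpha-u$, so that $l<r$. Suppose $l\in A$. Then $G(l)\le\Phi(-r)$, so $a$ is a test of $\cN(l,1)$ against $\cN(r,1)$ of level $\Phi(-r)$. The most powerful such test rejects above $l+r$ and has power $\Phi(-l)$. Hence $1-G(r)\ge u$, which means that $r\notin A'$. Since $\Phi<\alpha$ on $A$ and $\Phi>1-\alpha$ on $A'$, we get
\[
P(N\in A)+P(N\in A')=\int_0^\alpha\{I(l(u)\in A)+I(r(u)\in A')\}\,du\le\alpha .
\]

(b) By (\ref{small}) we may assume $\lambda\ge1/2$. Let $w$ be the unit vector in the direction of $X(X'X)^{-1}x_0$. Then $T=(\hat\tau-\tau)/s=w'\epsilon/\sigma$ is standard normal and independent of $V=X\hat\theta-\sigma Tw$. We can write $Y^*=V+\sigma(T+N')w+\sigma Z$, where $N'$, $Z\sim\cN(0,I_n-ww')$, and the data are independent. For fixed $V$ put
\[
a(y)=(2\lambda-1)I(y\ge0)+(2-2\lambda)P^*(\tilde\tau(V+\sigma yw+\sigma Z)\ge\tau).
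\]
This function has values in $[0,1]$ and does not depend on $T$. Because $\hat\Pi([\tau,\infty))=\Phi(T)$, we have $2\Pi_\lambda([\tau,\infty))=\Phi(T)+G(T)$. Now use (\ref{miss}) and Part (a) conditionally on $V$.

(c) The ratio $q=\hat\sigma/\sigma$ is independent of $(T,V)$. Given $(V,q)$, the preceding argument applies with $\hat\sigma$ and $T/q$ in place of $\sigma$ and $T$. Thus noncoverage requires $T/q$ to fall in a set of standard normal measure at most $\alpha$. A comparison of densities bounds the total variation distance between $\cN(0,q^{-2})$ and $\cN(0,1)$ by $1-\min(q,1/q)\le|q^2-1|$. Finally, $E(q^2-1)^2=2/(n-p)$.
\end{proof}

This proof splits off $T$ as an independent Gaussian coordinate of the data. Without Gaussian errors there is no such coordinate. Nor can one pass to a limit distribution of $\tilde\tau$, since an arbitrary estimator need not have one. Indeed, the conclusion is false for the ordinary nonparametric bootstrap. [Take a sample from $\cN(\tau,1)$, let $\hat\tau$ be its mean, and let $\tilde\tau$ average the \emph{distinct} values in a resample. These form a simple random sample of about $(1-1/e)n$ observations. By the central limit theorem for such samples \citep{Ha60}, $\tilde\Pi$ is asymptotically $\cN(\hat\tau,1/\{(e-1)n\})$. So $I_\alpha(\Pi_{1/2})$ is asymptotically $\hat\tau\pm z/\sqrt n$ with $z<z_{\alpha/2}$.] The conclusion does hold for the random half-samples of \citet{Ha69}.

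For each $n$, let $D_1,\dots,D_n$ be independent observations with values in arbitrary measurable spaces, and let $\tau$ be a real number. All objects may depend on $n$. Let $S\subseteq\{1,\dots,n\}$ contain each index independently with probability $1/2$. Let $\tilde\tau$ be any real function of $S$, of $(D_i)_{i\in S}$, and of an independent random seed. Thus every data-dependent step, tuning included, is carried out within the half-sample. Let $\tilde\Pi$ be either the conditional distribution of $\tilde\tau$ given the data, or the empirical distribution of $B$ independent draws from it, where $B\to\infty$ at any rate. The only assumption concerns the benchmark:

\medskip\noindent
(B) There are functions $\xi_i=\xi_i(D_i)$ with $E\xi_i=0$, $\sum_iE\xi_i^2=1$, and $\sum_iE\xi_i^2I(|\xi_i|>\delta)\to0$ for every $\delta>0$, such that $\hat\Pi([\tau,\infty))=\Phi(\sum_i\xi_i)+o_P(1)$.

\medskip\noindent
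For $\hat\Pi=\cN(\hat\tau,\hat s^2)$, the last requirement follows from $(\hat\tau-\tau)/\hat s=\sum_i\xi_i+o_P(1)$.

\begin{proposition}\label{p2}
Under (B), every sequence of half-sample estimators $\tilde\tau$ satisfies
\[
\limsup_{n\to\infty}P(\tau\notin I_\alpha(\Pi_\lambda))\le\alpha(\lambda)\qquad\text{for all }0\le\lambda\le1 .
\]
In particular, $I_\alpha(\Pi_{1/2})$ has asymptotic coverage probability at least $1-\alpha$.
\end{proposition}

\begin{proof}
We use the method of \citet{St72}. The proof rests on a solution of the Stein equation that is monotone in the resampling frequency, so that a one-sided bound on the effect of resampling is enough. By (\ref{small}) we may assume $\lambda\ge1/2$.

\emph{Step 1: reduction.} Let $\zeta_i=1$ if $i\in S$ and $\zeta_i=-1$ otherwise. Put
\[
T=\sum_i\xi_i,\qquad Q=\sum_i\xi_i^2,\qquad Z=\sum_i\zeta_i\xi_i .
\]
Truncating the $\xi_i$ at a small level $\delta$ and using the Lindeberg condition in (B) gives
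\begin{equation}\label{lind}
E\max_i|\xi_i|\to0,\qquad E|Q-1|\to0,\qquad E\sum_i\xi_i^2\min(|\xi_i|,1)\to0 .
\end{equation}
The Berry--Esseen theorem, applied given the data, then yields $\sup_x|P^*(Z\le x)-\Phi(x)|=o_P(1)$. Chebyshev's inequality gives $E|P^*(Z\le x)-\Phi(x)|\le\min(1,2/x^2)$. By dominated convergence,
\begin{equation}\label{dn}
d_n=\int|P^*(Z\le x)-\Phi(x)|\,dx\quad\text{satisfies}\quad Ed_n\to0 .
\end{equation}
Fix $0<\eta<(1-\alpha)/3$ and define
\[
a_0=(2\lambda-1)I\Big(\sum_{i\in S}\xi_i\ge0\Big)+(2-2\lambda)P^*(\tilde\tau\ge\tau\mid S),\qquad a=\eta+(1-2\eta)a_0 .
\]
Both are functions of $S$ and $(D_i)_{i\in S}$ only, and $\eta\le a\le1-\eta$. Let $G=E^*a$ and $K=\Phi^{-1}(G)$. Since $2\sum_{i\in S}\xi_i=T+Z$, we have $P^*(\sum_{i\in S}\xi_i\ge0)=\Phi(T)+o_P(1)$. The Monte Carlo error in $\tilde\Pi([\tau,\infty))$, if present, has conditional mean zero and variance at most $1/(4B)$. Hence
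\begin{equation}\label{red}
2\Pi_\lambda([\tau,\infty))=\Phi(T)+E^*a_0+o_P(1),\qquad|E^*a_0-\Phi(K)|\le\eta .
\end{equation}
Choose a smooth even function $\chi$ that is nondecreasing on $[0,\infty)$, vanishes on $[0,1-\alpha-3\eta]$, and equals one on $[1-\alpha-2\eta,\infty)$. Put
\[
H(t,k)=\chi(\Phi(t)+\Phi(k)-1),\qquad\gamma=\int_0^1\chi(u)\,du\le\alpha+3\eta .
\]
By (\ref{miss}) and (\ref{red}), the probability of noncoverage is at most $EH(T,K)+o(1)$. As $\eta$ is arbitrary, it remains to show that $EH(T,K)\le\gamma+o(1)$.

\emph{Step 2: a monotone solution of the Stein equation.} Define
\begin{align}
h(t,k)&=\int_0^\infty\{H(t+v,k+v)-\gamma\}\,e^{-tv-v^2/2}\,dv\label{h1}\\
&=-\int_{-\infty}^0\{H(t+v,k+v)-\gamma\}\,e^{-tv-v^2/2}\,dv .\label{h2}
\end{align}
The two expressions agree because the integral over $\R$ equals $\{EH(N,N+k-t)-\gamma\}/\phi(t)$, which is zero by (\ref{hoff}). Denote partial derivatives by subscripts. Differentiating (\ref{h1}) gives
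\[
h_t+h_k=\int_0^\infty\Big[\frac{d}{dv}H(t+v,k+v)-v\{H(t+v,k+v)-\gamma\}\Big]e^{-tv-v^2/2}\,dv ,
\]
and an integration by parts turns this into
\begin{equation}\label{stein}
t\,h-h_t-h_k=H-\gamma .
\end{equation}
The function $H$ and its first and second derivatives are bounded. Using (\ref{h1}) for $t\ge0$ and (\ref{h2}) for $t\le0$, so that $e^{-tv}\le1$, we see that the same is true of $h$. Moreover, $H_k(t,k)$ is nonnegative for $t+k\ge0$ and nonpositive for $t+k\le0$, because $\Phi(t)+\Phi(k)-1$ has the sign of $t+k$. Using (\ref{h1}) for $t+k\ge0$ and (\ref{h2}) for $t+k\le0$, we conclude that $h_k\ge0$ everywhere.

Now set $f(t,g)=h(t,\Phi^{-1}(g))$ on $\R\times[\eta,1-\eta]$. This function and its first and second derivatives are bounded, and $f_g\ge0$. With $f$ and its derivatives evaluated at $(T,G)$, equation (\ref{stein}) gives
\begin{equation}\label{main}
EH(T,K)-\gamma=E\{Tf-f_t-f_g\,\phi(K)\}.
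\end{equation}

\emph{Step 3: leaving out one observation.} Let $g_i=E^*(a\zeta_i)$. Then
\[
G-g_i=E^*(a\mid i\notin S)\in[\eta,1-\eta]
\]
does not depend on $D_i$, and neither does $T-\xi_i$. Therefore $E\{\xi_if(T-\xi_i,G-g_i)\}=0$. Given the data the $\zeta_i$ are orthonormal, so Bessel's inequality and the definition of $Z$ give
\begin{equation}\label{bessel}
\sum_ig_i^2\le\operatorname{Var}^*(a)\le1/4,\qquad\sum_i\xi_ig_i=E^*(aZ).
\end{equation}
[The inequality is a form of the stability bound for bagging of \citet{SBW24}.] By Taylor's theorem,
\[
f(T,G)-f(T-\xi_i,G-g_i)=\xi_if_t+g_if_g+R_i,\qquad|R_i|\le C\{\min(\xi_i^2,|\xi_i|)+g_i^2\},
\]
where $C$ does not depend on $n$. Here we use the bound on the second derivatives if $|\xi_i|\le1$, and that on the first derivatives otherwise. By (\ref{lind}) and (\ref{bessel}),
\[
E\sum_i|\xi_iR_i|\le C\,E\sum_i\xi_i^2\min(|\xi_i|,1)+C\,E\max_i|\xi_i|\to0 .
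\]
Multiplying the expansion by $\xi_i$, summing, and taking expectations, we obtain
\begin{equation}\label{ibp}
E(Tf)=E(Qf_t)+E\{f_g\,E^*(aZ)\}+o(1)=Ef_t+E\{f_g\,E^*(aZ)\}+o(1).
\end{equation}

\emph{Step 4: conclusion.} We have $0\le a\le1$ and $E^*a=\Phi(K)$. Also, $E(N+k)_+=\phi(k)+k\Phi(k)$ and $|E^*(Z+k)_+-E(N+k)_+|\le d_n$ for all $k$. Hence
\[
E^*(aZ)=E^*\{a(Z+K)\}-K\Phi(K)\le E^*(Z+K)_+-K\Phi(K)\le\phi(K)+d_n .
\]
Since $f_g$ is nonnegative and bounded, (\ref{main}), (\ref{ibp}), and (\ref{dn}) now give
\[
EH(T,K)-\gamma\le E(f_g\,d_n)+o(1)=o(1).\qedhere
\]
\end{proof}

Proposition~\ref{p2} is stated for arbitrary sequences, so it is a uniform result. It holds uniformly over all estimators $\tilde\tau$, and over any class of distributions in which every sequence satisfies (B). For example, consider the linear model with i.i.d.\ errors of mean zero and kurtosis below a fixed bound. Let $w$ be as in the proof of Proposition~\ref{p1}(b), and let $\hat\Pi$ be as in Proposition~\ref{p1}(c). Then (B) holds with $\xi_i=w_i\epsilon_i/\sigma$ as soon as $\max_i|w_i|\to0$ and $n-p\to\infty$, since $\operatorname{Var}(\hat\sigma^2/\sigma^2)=O(1/(n-p))$. Here $p/n$ may tend to one, $\theta$ is unrestricted, and $\tilde\tau$ may come from minimum BIC, from the cross-validated Lasso or SCAD, or from any combination of these. For $p>n$ one needs another benchmark satisfying (B), and with it whatever assumptions that benchmark requires.

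Model confidence bounds follow in the usual way. Let $I_j$ be the interval $I_{\alpha/p}(\Pi_{1/2})$ for $\theta_j$, fix thresholds $\delta_j\ge0$, and put
\[
m_L=\{j:0\notin I_j\},\qquad m_U=m_L\cup\{j:I_j\not\subseteq(-\delta_j,\delta_j)\}.
\]
With probability at least $1-\alpha$ we then have $m_L\subseteq m^*(\theta)$ and $m_U\supseteq\{j:|\theta_j|\ge\delta_j\}$, whatever the selector. This holds for all $n\ge p$ in the setting of Proposition~\ref{p1}(b), and asymptotically for fixed $p$ in that of Proposition~\ref{p2}. [For $\delta_j=0$ the upper bound is the full model. Little else is possible: an honest upper bound for $m^*(\theta)$ is the full model with probability at least $1-\alpha$ whenever $\theta$ has no zero coordinate, and hence, by continuity, for every $\theta$.]

We next show that the bound $\alpha(\lambda)$ is attained by every selector that is consistent on bootstrap samples, and that pooling retains some of the benefit of selection. Let $\tau=\theta_j$, and let $\tilde\tau$ be the least squares estimator of $\theta_j$ in a selected model $\hat m$, set to zero if $j\notin\hat m$. We assume:

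\medskip\noindent
(A) For every fixed $\theta$, $P(\hat m(Y^*)\ne m^*(\theta))\to0$.

\medskip\noindent
This follows from conditions (A.1) and (A.2) in \citet{LPK19}. It holds for minimum BIC.

\begin{proposition}\label{p3}
In the setting of Proposition~\ref{p1}(b), let $p$ be fixed, let $X'X/n$ converge to a positive definite matrix, and assume (A).

(a) For every $0\le\lambda\le1$,
\[
\lim_{n\to\infty}\ \inf_{\theta\in\R^p}P(\theta_j\in I_\alpha(\Pi_\lambda))=1-\alpha(\lambda).
\]

(b) Fix $\theta$. Let $s_0$ be the standard deviation of the least squares estimator of $\theta_j$ in the model $m^*(\theta)$, and let $\rho=\lim s_0/s\in[0,1]$. The length of $I_\alpha(\Pi_{1/2})$, divided by $s$, converges in distribution to a variable $L_\rho$. We have $L_1=2z_{\alpha/2}$, and $EL_\rho<2z_{\alpha/2}$ for every $\rho<1$.

(c) If $\theta_j=0$, then $\rho=0$ and $EL_0=2\{(1-\alpha)z_\alpha+\phi(z_\alpha)\}$. No confidence set for $\theta_j$ with minimal coverage probability at least $1-\alpha$ has expected length below $s\,EL_0$ at this $\theta$.
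\end{proposition}

\begin{proof}
(a) Proposition~\ref{p1} gives the lower bound. For the upper bound with $\lambda\ge1/2$, fix a $\theta$ without zero coordinates. By (A), the total variation distance between $\tilde\Pi$ and $\hat\Pi$ is $o_P(1)$, so the coverage probability tends to $1-\alpha$. For $\lambda<1/2$ we use contiguity, as in \citet{LPK19}. By (A), $\tilde\Pi(\{0\})\to1$ in probability under $\theta=0$. The same then holds under the contiguous sequence with $\theta_j=n^{-1/2}$ and all other coordinates zero. Along this sequence $\Pi_\lambda([\theta_j,\infty))=\lambda\Phi(T)+o_P(1)$ with $T$ standard normal. So the probability of noncoverage is at least $P(\lambda\Phi(N)<\alpha/2)+o(1)=\alpha(\lambda)+o(1)$.

(b) Let $\hat\tau_0$ be the least squares estimator of $\theta_j$ in $m^*(\theta)$. By (A), $\tilde\Pi$ is within total variation distance $o_P(1)$ of $\cN(\hat\tau_0,s_0^2)$. Also, $\hat\tau-\hat\tau_0\sim\cN(0,s^2-s_0^2)$. Center at $\hat\tau_0$ and divide by $s$. Quantiles are weakly continuous at a strictly increasing distribution function, so the limit $L_\rho$ exists and is the length of
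\[
I_\alpha\Big(\tfrac12\,\cN\big((1-\rho^2)^{1/2}N,\,1\big)+\tfrac12\,\cN(0,\rho^2)\Big).
\]
The case $\rho=1$ is clear, and $\rho=0$ is treated in (c). For $0<\rho<1$ we identify $L_\rho$ with the length of the optimal interval of \citet{Pr63} in an auxiliary problem. Let $y\sim\cN(0,v)$ with $v=(1+\rho)/(1-\rho)$, and put $J(y)=I_\alpha(\frac12\cN(y,1)+\frac12\cN(\rho y,\rho^2))$. Since $(1-\rho)y$ has variance $1-\rho^2$, the length of $J(y)$ is distributed as $L_\rho$. Now $x\in J(y)$ if and only if
\[
|\Phi(y-x)+\Phi(y-x/\rho)-1|<1-\alpha .
\]
For fixed $x$, this describes an interval of values $y$ centered at $x(1+\rho)/(2\rho)$. By (\ref{hoff}), it has probability $1-\alpha$ under $\cN(x,1)$. The log-likelihood ratio of $\cN(0,v)$ to $\cN(x,1)$ is a convex quadratic with vertex at $x/(1-1/v)=x(1+\rho)/(2\rho)$. So the interval is the acceptance region of the essentially unique most powerful level-$\alpha$ test of $\cN(x,1)$ against $\cN(0,v)$. It follows that $P(x\in J(y))<P(|y-x|<z_{\alpha/2})$ for $x\ne0$. Integration over $x$ gives $EL_\rho<2z_{\alpha/2}$.

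(c) Here $\hat\tau_0=0$ and $s_0=0$. The limiting interval contains $x>0$ if and only if $x<N+z_\alpha$, and symmetrically for $x<0$. So it contains $x\ne0$ with probability $\Phi(z_\alpha-|x|)$. This is less than $P(|N-x|<z_{\alpha/2})$, and it integrates to the stated value. The lower bound is that of \citet{Pr61}. To obtain it, consider the parameter with mean vector $X\theta+\sigma xw$, whose $j$-th coordinate is $sx$. Under that parameter the given confidence set contains $sx$ with probability at least $1-\alpha$. By the Neyman--Pearson lemma, it does so under $\theta$ with probability at least $\Phi(z_\alpha-|x|)$. Now integrate over $x$.
\end{proof}

Part (a) interpolates between zero minimal coverage at $\lambda=0$, the phenomenon found by \citet{LPK19}, and exactly nominal coverage at $\lambda=1/2$. Unlike our coverage statements, the gain in Part (b) is pointwise. At $\theta_j=\delta/\sqrt n$, with the other coordinates zero, the interval contains zero with probability tending to one, however large $\delta$ is. Its scaled length is therefore not uniformly bounded, in agreement with \citet{Po09}. [If this is a concern, one can clip $\tilde\tau$ to $\hat\tau\pm Cs$ on each bootstrap sample. The length is then at most $2(z_{\alpha/2}+C)s$, and Proposition~\ref{p1} still applies.]

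We turn to conservative selectors, for which no pooling is needed at high confidence levels. Let $t_j$ be the full-model $t$-statistic for $\theta_j=0$, computed with $\sigma$ if that is known and with $\hat\sigma$ otherwise. We use the following condition, with constants $0<c<M$:

\medskip\noindent
(C) A variable $j$ subject to selection is retained if $|t_j|>M$. It is omitted if $|t_j|<c$ while $|t_i|>M$ for all other variables $i$ subject to selection.

\medskip\noindent
For fixed $p$ and large $n$, minimizing $n\log\mathrm{RSS}(m)+\kappa|m|$ over all subsets satisfies (C) with any $c<\sqrt\kappa$ and $M>\sqrt{\kappa p}$. Minimum AIC is the case $\kappa=2$. [Omitting a set that contains $j$ raises the first term by at least $n\log\{1+t_j^2/(n-p)\}$, with equality if only $j$ is omitted, and lowers the second by at most $\kappa p$.] The same holds for $\mathrm{RSS}(m)/\sigma^2+\kappa|m|$ at every $n$. The bounds $\hat m_L\subseteq\hat m_U$ of \citet{Li19} minimize $|\hat m_U|-|\hat m_L|$ subject to the constraint that a fraction of at least $1-\alpha$ of the $B$ bootstrap models lies between them.

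\begin{proposition}\label{p4}
(a) Let $p$ be fixed, let $\sigma$ be unknown, and let $X'X/n$ converge to a positive definite matrix. Suppose all variables are subject to selection and (C) holds for large $n$. Compute $\hat m_L$ and $\hat m_U$ from $B\to\infty$ samples $Y^*=X\hat\theta+\epsilon^*$, with $\epsilon^*$ resampled from the centered full-model residuals. Then there is an $\alpha_*\in(0,1/2)$, depending on $c$, $M$, and the limit matrix, such that for all $\alpha\le\alpha_*$
\[
\liminf_{n\to\infty}\ \inf_{\theta,\sigma^2}P(\hat m_L\subseteq m^*(\theta)\subseteq\hat m_U)\ \ge\ 1-\alpha\,e^{-cz_\alpha/2}\ >\ 1-\alpha .
\]

(b) In the setting of Proposition~\ref{p1}(b), suppose the first variable is always retained and the others are selected by a rule satisfying (C). Let $\tilde\tau$ be the least squares estimator of $\tau=\theta_1$ in the selected model. Then there is an $\alpha_*>0$, depending on $c$, $M$, and $X$, such that the ordinary percentile interval satisfies
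\[
\inf_{\theta\in\R^p}P(\theta_1\in I_\alpha(\tilde\Pi))=1-\alpha\qquad\text{for all }\alpha\le\alpha_* .
\]
\end{proposition}

\begin{proof}
Both parts use the following observation. If a Gaussian vector $U$ in $\R^k$ has covariance matrix at least $\omega I_k$ with $\omega>0$, then, whatever its mean,
\begin{equation}\label{anti}
P(|U_i|>M'\text{ for all }i)\ge\{2\Phi(-M'/\sqrt\omega)\}^k\qquad\text{for all }M'>0 .
\end{equation}
To see this, write $U$ as the sum of a $\cN(0,\omega I_k)$ vector and an independent vector, and condition on the latter. The lower bound on the covariance persists after conditioning on some of the coordinates.

(a) The bootstrap $t$-statistics have the form $t_j^*=(\hat\sigma/\hat\sigma^*)(t_j+Z_j)$. The conditional law of $(Z,\hat\sigma^*/\hat\sigma)$ depends on the data only through the residuals divided by $\hat\sigma$, whose distribution is free of $(\theta,\sigma^2)$. By the consistency of the residual bootstrap for least squares \citep{Fr81}, this law converges weakly in probability to that of $(U,1)$. Here $U\sim\cN(0,R)$, and $R$ is the limiting correlation matrix of $\hat\theta$. The convergence of the law of $Z$ is uniform over rectangles, by P\'olya's theorem.

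Put $c'=3c/4$, $M'=2M$, and $\psi(t)=P(|t+N|<c')$. Use (C), and apply (\ref{anti}) to the other coordinates of $U$ given $U_j$. This gives a constant $\eta>0$ such that, uniformly in $(\theta,\sigma^2)$,
\[
P^*(j\in\hat m(Y^*))\ge2\Phi(-M')-o_P(1),\qquad P^*(j\notin\hat m(Y^*))\ge\eta\,\psi(t_j)-o_P(1).
\]
Since $B\to\infty$, the bootstrap frequencies obey the same bounds. A variable outside $\hat m_U$ is retained with frequency at most $\alpha$. So for $\alpha<2\Phi(-M')$ the upper bound is the full model with probability tending to one, uniformly. A variable in $\hat m_L$ is omitted with frequency at most $\alpha$. For $\alpha<\eta\psi(0)$ this forces $|t_j|\ge u_\alpha-o_P(1)$, where $u_\alpha>0$ solves $\eta\psi(u_\alpha)=\alpha$. If $\theta_j=0$, then $t_j$ has Student's distribution. Hence the maximal probability of noncoverage is at most $2p\,\Phi(-u_\alpha)+o(1)$.

Finally let $\alpha\to0$. From $\psi(t)\sim\Phi(c'-t)$ as $t\to\infty$ and Mills' ratio we get $u_\alpha=z_\alpha+c'+o(1)$. Therefore $2p\,\Phi(-u_\alpha)=\alpha\exp\{-(c'+o(1))z_\alpha\}$, which is below $\alpha e^{-cz_\alpha/2}$ for small $\alpha$.

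(b) Let $R$ now be the correlation matrix of $\hat\theta$. Put $T=(\hat\theta_1-\theta_1)/s$ and $V_i=t_i-R_{i1}T$ for $i\ge2$. Then $V$ is independent of $T$, and we condition on it. The bootstrap versions are
\[
T^*=(\hat\theta_1^*-\theta_1)/s=T+N',\qquad t_i^*=V_i+R_{i1}T^*+Z_i\quad(i\ge2),
\]
where $Z$ is a centered nonsingular Gaussian vector independent of $N'$ and the data. If $O$ is the set of omitted variables, the restricted least squares formula gives
\[
(\tilde\tau(Y^*)-\theta_1)/s=T^*-b^*,\qquad b^*=R_{1O}R_{OO}^{-1}t_O^* .
\]
By (C), $|b^*|\le M_1$ for a constant $M_1$. The function $a(y)=P^*(b^*\le y\mid T^*=y)$ depends on the data only through $V$, and $\tilde\Pi([\theta_1,\infty))=G(T)$ with $G(t)=E\,a(t+N')$. For $|y|>M_1$ we have $a(y)=I(y\ge0)$.

Let $J=\{i\ge2:R_{i1}\ne0\}$. We have $b^*=0$ whenever $|t_i^*|>M$ for all $i\in J$. So there is a constant $M_2$ such that $P^*(b^*=0\mid T^*=y)\ge1/2$ for all $|y|\le M_1$, provided that $|V_i|>M_2$ for all $i\in J$. For such $V$, the function $a_1(y)=2a(y)-I(y\ge0)$ has values in $[0,1]$, and $2G(t)=\Phi(t)+E\,a_1(t+N')$. In other words, the selector has done the pooling itself. By (\ref{miss}) and Proposition~\ref{p1}(a), the conditional coverage probability is at least $1-\alpha$.

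Suppose instead that $|V_i|\le M_2$ for some $i\in J$, and condition on $T^*=y$ with $|y|\le M_1$. Then $t_i^*$ is Gaussian with bounded mean and fixed positive variance. Consider the two events on which $t_i^*$ lies in $(c/2,c)$ and in $(-c,-c/2)$, respectively, while $|t_k^*|>M$ for all $k\ne1,i$. By (\ref{anti}), each has probability at least some $\eta>0$ that does not depend on $i$, $V$, or $y$. On these events $O=\{i\}$ and $b^*=R_{i1}t_i^*$. With $d=(c/2)\min_{k\in J}|R_{k1}|$, each of $b^*>d$ and $b^*<-d$ thus has conditional probability at least $\eta$. It follows that $a(y)\ge\eta$ for $y\ge-d$, and that $1-a(y)\ge\eta$ for $y\le d$. Hence
\[
\min\{G(T),1-G(T)\}\ge\eta\,\Phi(d-|T|).
\]
Since $\Phi(d-z)/\Phi(-z)\to\infty$ as $z\to\infty$, we have $\eta\Phi(d-z_{\alpha/2})>\alpha/2$ for small $\alpha$. The interval then covers $\theta_1$ whenever $|T|\le z_{\alpha/2}$, so the conditional coverage probability is again at least $1-\alpha$.

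For equality, let $\theta_2,\dots,\theta_p\to\infty$. By (C), the total variation distance between $\tilde\Pi$ and $\hat\Pi$ tends to zero in probability, and the coverage probability tends to $1-\alpha$.
\end{proof}

Some restriction on the level is necessary in Part (a), but it need not exclude the customary levels. Consider minimum AIC with $X'X=nI_p$ and $\alpha<2\Phi(-\sqrt2)\approx0.157$. In the limit, a variable is retained exactly when $|t_j^*|>\sqrt2$. The proof above shows that $\hat m_U$ is then the full model, and that $j\in\hat m_L$ requires $|t_j|\ge u$, where $u>0$ solves $P(|u+N|<\sqrt2)=\alpha$. Conversely, if some $|t_j|>u$, minimality of the width makes $\hat m_L$ nonempty, which is an error at $\theta=0$. So the minimal coverage probability converges to $\{1-2\Phi(-u)\}^p$. The table gives the largest $p$ for which this is at least $1-\alpha$, along with the relative length from Proposition~\ref{p3}(c).

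\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
$1-\alpha$ & $0.90$ & $0.95$ & $0.99$\\ \hline
largest $p$ with honest AIC bounds, orthogonal design & $14$ & $23$ & $54$\\ \hline
$EL_0/(2z_{\alpha/2})$ for the pooled interval & $0.81$ & $0.85$ & $0.90$\\ \hline
\end{tabular}
\end{center}

To sum up, resampling a model selector can give honest statements even when it does not estimate the relevant distribution. Selectors such as minimum AIC achieve this unaided, but our guarantee for them holds only above a confidence level that depends on the design. Pooling achieves it at every level and for every selector, given a valid benchmark and either the Gaussian bootstrap or half-sampling. We have not determined the best value of $\alpha_*$ for correlated designs. Proposition~\ref{p4} also does not cover the Lasso, which need not satisfy (C), or bootstrap samples centered at the selected fit. It would be of interest to find a version of Proposition~\ref{p2} for vector parameters that avoids the Bonferroni step.

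\end{document}
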